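# CALIBRATION WITHOUT COVARIANCE: ACCELERATED MONTE CARLO IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient cost of a posterior expectation grows with the condition number $\kappa$ of the target. The mode can be located with about $\sqrt\kappa$ gradients in any dimension. We ask whether this budget also suffices for sampling when all calibration is charged to it. At every fixed accuracy per coordinate, it does, up to a subpolynomial factor in $\kappa$ and one logarithm. For a strongly log concave target on $\mathbb R^d$ whose potential has a $\rho$-Lipschitz Hessian, our sampler reaches Kullback–Leibler divergence $\varepsilon d$ from a cold start with $\kappa^{1/2+o(1)}\log(2+\rho\sqrt d)$ gradient evaluations. The same budget gives mean squared error $\varepsilon$ for the coordinate means, and the exponent $1/2$ is optimal. To our knowledge, every earlier sampler with this exponent pays a power of $d$ on general targets. The method estimates no covariance matrix. It builds a metric from a few stored states, obtained by solving randomly perturbed optimization problems. We prove that this metric fits the target outside a small fraction of directions, and that this fit is enough for sampling.

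## 1 INTRODUCTION

Gradient based Monte Carlo slows down when the target is much wider in some directions than in others. The usual remedy is to learn the geometry in a preliminary run. A full rank sample covariance needs more than $d$ states, so in high dimension this run can cost more than the estimation itself. The question is how far a short history can overcome anisotropy when every gradient is counted.

Score Repellent Monte Carlo steers a chain with its running average of scores, the gradients of the log density (Hu et al., 2026a). Later versions adapt this mechanism to the geometry (Hu et al., 2026b) or calibrate it with the score covariance (Anonymous, 2027). The last paper is our starting point, and we adopt its criterion, the mean squared error (MSE) of coordinate means at a given gradient budget. Its gains shrink with anisotropy. On Gaussians with $d=60$, its MSE ratio to the baseline rises from $0.076$ at $\kappa=1$ to $0.630$ at $\kappa=400$, with calibration outside the online budget.

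At fixed accuracy per coordinate, the Langevin algorithm needs $\widetilde O(\kappa)$ gradients in any dimension (Durmus et al., 2019). Optimization needs only $\widetilde O(\sqrt\kappa)$ (Nesterov, 2004), as does Gaussian sampling (Chewi et al., 2023). For general targets, acceleration is known in continuous time (Cao et al., 2023). The best fully accelerated gradient bounds that we know are $\widetilde O(\sqrt\kappa\,d^{1/4})$ (Chen et al., 2026; Yuan et al., 2026). These give much higher accuracy than we do, but they exceed $\kappa$ once $d>\kappa^2$. OpenAI (2026) removes every power of $d$ when $\kappa\le2$. General rounding algorithms learn the geometry at a cost polynomial in $d$ (Kook & Vempala, 2024; Liu et al., 2026).

Accelerated optimization can compute a long implicit Langevin step with $\widetilde O(\sqrt\kappa)$ gradients. In the Euclidean metric, however, this step collapses the narrow directions. Their width can depend on the remaining coordinates, so the collapse also biases the wide directions. The step therefore needs a metric that fits all scales of the target. That metric must be found, and used, without a number of gradients that grows polynomially with $d$.

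We build the metric from probes. A probe solves a randomly perturbed optimization problem and stores the solution. The Hessian at this state, applied through gradient differences, indicates where a trial metric is too weak and where it is too strong. Repeated probes correct the metric. One further probe compresses the corrections, which keeps later optimization problems cheap.

Our contributions are:

1. We prove a two sided matrix inequality for a single probe. It holds outside a small expected fraction of directions, with constants independent of the dimension.
2. We construct a metric that fits the target within a factor $\kappa^{o(1)}$ outside a small fraction of directions. At fixed accuracy, it is specified by a number of states polylogarithmic in $\kappa$.
3. We obtain sampling and mean estimation with $\kappa^{1/2+o(1)}\log(2+\rho\sqrt d)$ gradients, calibration included. The exponent matches a known lower bound for quadratic optimization.

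Several tools are borrowed. The reference geometry is the $\ell$-position of a convex body (Figiel & Tomczak-Jaegermann, 1979; Pisier, 1989). Bizeul & Klartag (2025) prove a related Gaussian comparison for the covariance itself, with logarithms of $d$. Discarding a small fraction of directions is a standard device in Milman's work on convex bodies. Parallel sums are due to Anderson & Duffin (1969). The splitting analysis of the sampler follows Bernton (2018) and Durmus et al. (2019).

## 2 Calibration with stored states

Throughout, $C$ denotes a universal constant that may change between occurrences. We write $\|v\|_G^2=v^{\mathsf T}Gv$, and $Z$ is a standard Gaussian vector.

### 2.1 Targets and centering

**Assumption 1 (Target class).** The target is $\pi\propto e^{-V}$ on $\mathbb R^d$, with $V$ twice continuously differentiable. For known $\kappa\ge3$ and $\rho\ge0$,

$$I\preceq\nabla^2V\preceq\kappa I,\qquad \|\nabla^2V(x)-\nabla^2V(y)\|\le\rho\|x-y\|,\qquad \|x_\star\|\le\sqrt d, \tag{1}$$

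where $x_\star$ is the unknown minimizer of $V$.

An algorithm may evaluate $\nabla V$, draw random numbers, and use exact real arithmetic. Fix $\varepsilon\in(0,\frac12]$ and set $K=\lceil\varepsilon^{-1}\log\kappa\rceil$.

The mode can lie at the edge of the region that carries the mass. We remove this difficulty by using $K$ copies of the state and optimizing their common location. Let

$$\mathbf V(x)=\sum_{i=1}^KV(x_i),\qquad E=\Big\{z\in(\mathbb R^d)^K:\sum_iz_i=0\Big\},\qquad D=\dim E=(K-1)d.$$

For $z\in E$, define

$$U(z)=\min_{w\in E^\perp}\mathbf V(z+w)-KV(x_\star),\qquad \tilde\pi\propto e^{-U}, \tag{2}$$

and let $w(z)$ be the minimizer. For $x\in(\mathbb R^d)^K$, define a matrix $J(x)$ on $E$ by

$$v^{\mathsf T}J(x)v=\min_{w\in E^\perp}(v+w)^{\mathsf T}\nabla^2\mathbf V(x)(v+w). \tag{3}$$

The implicit function theorem gives $\nabla^2U(z)=J(z+w(z))$. Hence $I\preceq\nabla^2U\preceq\kappa I$, and $U(0)=0$ is the minimum.

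The function $U$ is invariant under permutations of the $K$ blocks. Also, $-z/(K-1)$ is the average of the nontrivial cyclic shifts of $z$. Symmetry and convexity therefore give

$$\mathbb E_{\tilde\pi}X=0,\qquad U(-z/K)\le U(z). \tag{4}$$

### 2.2 Probes

The parallel sum of positive definite matrices is $A:B=(A^{-1}+B^{-1})^{-1}$. It satisfies

$$\|v\|_{A:B}^2=\min_y\{\|y\|_A^2+\|v-y\|_B^2\}. \tag{5}$$

For a positive definite $G$ on $E$ and a cap $c\in[1,\kappa]$, the operation $\mathrm{Probe}(G,c)$ draws $z\sim\mathcal N(0,G^{-1})$ and finds

$$p=\operatorname*{argmin}_{y\in E}\Big\{U(y)+\tfrac12\|y-z\|_{G:cI}^2\Big\},\qquad x=p+w(p). \tag{6}$$

It stores a numerical approximation $\hat x$ of $x$ and returns $A=cI:J(\hat x)$. This matrix is never formed. It is represented by $\hat x$ and the minimizations (3) and (5).

### 2.3 Refinement and compression

Fix an integer $m\ge1$ and a large universal constant $C_0$. Set

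$$\lambda=(2^m\varepsilon^{-1}\log\kappa)^{C_0},\quad \Lambda=129\lambda^2,\quad L=64\Lambda^4,\quad \Gamma=2^{11}\Lambda^8,$$

$$a=\kappa^{1/m},\quad c_j=a^j,\quad Q=3a\Gamma^m,\quad T=\lceil\log_2Q\rceil. \tag{7}$$

Each probe is solved accurately enough that, given the past,

$$\mathbb P\{\rho\|\hat x-x\|>\tfrac12\}\le1/\lambda. \tag{8}$$

Start from $H_0=I$. Stage $j=0,\ldots,m-1$ first refines the metric. It sets $G_0=H_j$ and

$$G_{t+1}=\tfrac14G_t+4\{G_t:\mathrm{Probe}(G_t,c_{j+1})\},\qquad 0\le t<T. \tag{9}$$

It then compresses the result into one term:

$$A_j=\mathrm{Probe}\big(L(G_T:c_jI)+L^{-1}G_T,\ c_{j+1}\big),\qquad H_{j+1}=H_j+A_j. \tag{10}$$

The matrices $G_t$ are then discarded. Each refinement step multiplies the cost of using the metric by a constant. Refining across the whole spectrum would therefore lose a power of $\kappa$. Compression confines this loss to one stage at a time. The final metric $H_m$ depends on only $Km$ points of $\mathbb R^d$.

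### 2.4 Sampling with the calibrated metric

Set $G=\lambda^2QH_m$, $N=\lceil\lambda^5Q^2\rceil$, and $Y_0=0$. With independent standard Gaussian vectors $\xi_k$ in $E$, run

$$W_k=Y_{k-1}+\sqrt2\,G^{-1/2}\xi_k,\qquad Y_k=\operatorname*{argmin}_{y\in E}\Big\{U(y)+\tfrac12\|y-W_k\|_G^2\Big\}. \tag{11}$$

Let $Y=Y_k$ for a uniform index $k\in\{1,\ldots,N\}$. Form $Y+w(Y)+\kappa^{-1/2}\zeta$, where $\zeta$ is standard Gaussian in $E^\perp$, and select one of its $K$ blocks uniformly. Return this block plus independent $\mathcal N(0,\eta^2I)$ noise, with $\eta=\varepsilon/(8\kappa)$. This last noise only absorbs numerical error.

## 3 Theory at a finite gradient budget

The analysis compares each computed metric with one reference matrix. The algorithm never sees this matrix. Write $U^*$ for the convex conjugate of $U$.

**Lemma 1 (Reference geometry).** There are a deterministic matrix $P$ on $E$ with $I\preceq P\preceq\kappa I$ and a number $1\le M\le CK(\log\kappa)^{3/2}$ such that

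$$\mathbb E\,U(P^{-1/2}Z/M)\le2D,\qquad \mathbb E\,U^*(P^{1/2}Z/M)\le2D. \tag{12}$$

For symmetric matrices, write $A\preceq_rB$ when $A-B$ has at most $r$ positive eigenvalues. We call $r$ the exceptional rank.

**Lemma 2 (One probe).** Let $A=\mathrm{Probe}(G,c)$ and $P_c=P:cI$. There is a random integer $r$ with $\mathbb Er\le8MD/\lambda$ such that, for every $u>0$,

$$G:A\preceq_r u^{-1}G+u\lambda^2P_c,\qquad (G+A)^{-1}\preceq_r u^{-1}G^{-1}+u\lambda^2P_c^{-1}. \tag{13}$$

The lemma assumes no relation between $G$ and the target. Informally, $A$ is small relative to $G$ where $G$ far exceeds $P_c$, and large relative to $G$ where $G$ falls far below $P_c$.

**Proposition 1 (Calibration).** The final metric satisfies $I\preceq H_m\preceq(m+1)\kappa I$ and, for a random integer $r$,

$$H_m\preceq_rQP,\qquad P\preceq_rQH_m,\qquad \mathbb Er\le11\cdot4^m(T+1)MD/\lambda. \tag{14}$$

The metric may be badly wrong in the exceptional directions. The next result shows that each such direction costs only $O(\log\kappa)$ in Kullback–Leibler (KL) divergence.

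**Proposition 2 (Sampling with an imperfect metric).** Condition on the calibration, and let $r$ be as in (14). With exact steps in (11),

$$\frac1N\sum_{k=1}^ND_{\mathrm{KL}}(Y_k\,\|\,\tilde\pi)\le\Big(3r+\frac{10MD}{\lambda}\Big)\log\kappa. \tag{15}$$

Here and below, a random variable inside a div, entropy, or Wasserstein distance stands for its law.

**Theorem 1 (Acceleration in high dimension).** Under Assumption 1, for every $\varepsilon\in(0,\frac12]$ and every integer $m\ge1$, the method of Section 2 can be implemented with at most

$$\kappa^{1/2+C/m}\,\big(2^m\varepsilon^{-1}\log\kappa\big)^{Cm}\,\log(2+\rho\sqrt d) \tag{16}$$

gradient evaluations on every execution. Its output $X_{\mathrm{out}}$ satisfies

$$D_{\mathrm{KL}}(X_{\mathrm{out}}\,\|\,\pi)\le\varepsilon d. \tag{17}$$

For fixed $\varepsilon$, the choice $m=\lceil(\log\kappa)^{1/3}\rceil$ gives the budget

$$\sqrt\kappa\,\exp\{O((\log\kappa)^{2/3})\}\,\log(2+\rho\sqrt d). \tag{18}$$

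More generally, the exponent is $\frac12+o(1)$ whenever $\varepsilon=\kappa^{-o(1)}$, by letting $m$ grow slowly. The constant $\rho$ only determines the numerical precision. Appendices A, B, and C give the proofs.

### 3.1 Gaussian targets and the optimal exponent

For Gaussian targets $\rho=0$, so (18) does not depend on $d$. These targets already force the exponent $\frac12$, by a short reduction from a result of Simchowitz (2018).

**Proposition 3 (Lower bound).** For every sufficiently large $\kappa$, there is a dimension $d$ with the following property. Any randomized estimator with coordinate mean MSE at most $1/200$ on all Gaussians satisfying (1) needs at least $\sqrt\kappa/(C\log^2\kappa)$ gradients. The same holds for any sampler satisfying (17) on these targets with $\varepsilon=1/1200$.

## 4 Observable error

The history bound of Anonymous (2027) controls the part of an observable that is linear in the score. Bound (17) controls the whole law, so it also covers nonlinear observables.

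**Corollary 1 (Coordinate means and Lipschitz observables).** Let $f:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz. Let $\bar f$ be its average over $\lceil1/\varepsilon\rceil$ independent outputs of the sampler. Then

$$d^{-1}\,\mathbb E\|\bar f-\pi(f)\|^2\le6\varepsilon. \tag{19}$$

For $f(x)=x$, the left side is the coordinate mean MSE. At small fixed accuracy per coordinate, the posterior mean and the posterior mode therefore have the same optimal exponent in $\kappa$. Appendix D proves Corollary 1 and Proposition 3.

## 5 Conclusion

A few stored states can calibrate a strongly log concave target well enough to give the accelerated exponent $\frac12$, with calibration included and only a logarithmic dependence on dimension. The result has three limits. Accuracy is measured per coordinate, so (17) does not give small total variation distance at this cost. The overhead in (16) is large, and we make no claim of practical speed. Finally, we do not know how to remove the logarithm of the Hessian Lipschitz constant.

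## References

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26:576–594, 1969.

Anonymous. Making gradient history count: Spectrally calibrated Monte Carlo. Submission to ICLR, 2027.

E. Bernton. Langevin Monte Carlo and JKO splitting. In *Conference on Learning Theory*, 2018.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: Optimal bounds up to polylog. arXiv:2510.20511, 2025.

Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 247, 2023.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

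A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 20(73):1–46, 2019.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33:155–171, 1979.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

J. Hu, L. Chen, G. Kim, J. Choi, B. Han, and D. Y. Eun. Score-repellent Monte Carlo: Toward efficient non-Markovian sampler with constant memory in general state spaces. arXiv:2604.22948, 2026a.

J. Hu, L. Chen, and D. Y. Eun. Geometry-aware score-repellent Monte Carlo. arXiv:2611.08909, 2026b.

Y. Kook and S. S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.

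Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173:361–400, 2000.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

B. Yuan, W. Guo, and Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.

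## A Proof of the calibration bound

### A.1 Rules for exceptional ranks

The relation $A\preceq_rB$ says that $A-B$ is nonpositive on a subspace of codimension at most $r$. Exceptional ranks therefore add when inequalities are chained or summed. Congruence preserves them.

For positive definite matrices, simultaneous diagonalization shows that $A\preceq_rB$ is equivalent to $B^{-1}\preceq_rA^{-1}$. Taking the parallel sum of both sides with a fixed matrix thus also preserves the rank.

### A.2 Proof of Lemma 1

For a norm $\mathsf n$ on a space of dimension $D$, write $\mathsf n_*$ for the dual norm and set

$$\ell(S)=\{\mathbb E\,\mathsf n(S^{1/2}Z)^2\}^{1/2},\qquad \ell_*(S)=\{\mathbb E\,\mathsf n_*(S^{1/2}Z)^2\}^{1/2}.$$

Both functions are monotone and subadditive in $S$, by Jensen's inequality and the triangle inequality. We use the following theorem (Pisier, 1989, Theorems 2.5 and 3.11). If the normed space has Banach–Mazur distance at most $b$ from Euclidean space, then some positive definite $S_0$ satisfies

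$$\ell(S_0)=1,\qquad \ell_*(S_0^{-1})\le CD\log(1+b).$$

Let $\mathsf n$ have unit ball $\{z:U(z)\le D,\ U(-z)\le D\}$. Since $\|z\|^2/2\le U(z)\le\kappa\|z\|^2/2$,

$$\frac{\|z\|}{\sqrt{2D}}\le\mathsf n(z)\le\frac{\sqrt\kappa\,\|z\|}{\sqrt{2D}},\qquad \mathsf n_*(g)\le\sqrt{2D}\,\|g\|.$$

Thus $b\le\sqrt\kappa$. This is why $M$ does not depend on the dimension.

Obtain $S$ from $S_0$ by clipping its eigenvalues to $[1/\kappa,1]$, and set $P=S^{-1}$. Then $S\preceq S_0+I/\kappa$ and $P\preceq S_0^{-1}+I$. Hence

$$\ell(S)\le2,\qquad \ell_*(P)\le CD\log\kappa.$$

By definition, $\mathsf n(z)\le1$ implies $U(z)\le D$. Convexity and (4) give $\mathsf n(z)\le K\max\{1,U(z)/D\}$ for all $z$. If $\mathsf n_*(g)\le D/K$, then $g\cdot z\le\max\{D,U(z)\}$ for all $z$, so $U^*(g)\le D$.

The function $Z\mapsto\mathsf n(S^{1/2}Z)$ has mean and Lipschitz constant at most $\ell(S)$. By Gaussian concentration, it exceeds $(1+2\sqrt{\log\kappa})\ell(S)$ with probability at most $\kappa^{-2}$. The same argument applies to $\mathsf n_*(P^{1/2}Z)$.

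For $M=CK(\log\kappa)^{3/2}$, each integrand in (12) is therefore at most $D$ outside an event of probability $\kappa^{-2}$. Each is always at most $\kappa\|Z\|^2/2$. By Cauchy–Schwarz and $\mathbb E\|Z\|^4\le3D^2$, the exceptional event contributes at most $D$. This proves (12). ∎

### A.3 Proof of Lemma 2

Define the Moreau envelope $U_c(y)=\min_p\{U(p)+\frac c2\|y-p\|^2\}$. We first show

$$\mathbb E\,U_c(P_c^{-1/2}Z/M)\le3D,\qquad \mathbb E\,U_c^*(P_c^{1/2}Z/M)\le3D. \tag{20}$$

The vector $P_c^{-1/2}Z$ has the law of $P^{-1/2}Z_1+c^{-1/2}Z_2$, with independent standard Gaussians $Z_1,Z_2$. Choosing $p=P^{-1/2}Z_1/M$ gives the first bound. The second follows from $U_c^*=U^*+\|\cdot\|^2/(2c)$, the inequalities $P_c\preceq P$ and $P_c\preceq cI$, and Jensen's inequality.

By (5), problem (6) is equivalent to minimizing $U_c(y)+\frac12\|y-z\|_G^2$. At the minimizer $y$, the Hessian of $U_c$ is $A^\circ=cI:J(x)$.

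Change coordinates by setting

$$F(v)=U_c(G^{-1/2}v),\qquad Z=G^{1/2}z,\qquad v=G^{1/2}y,\qquad R=(G^{1/2}P_c^{-1}G^{1/2})^{1/2}.$$

Optimality gives $Z=v+g$ with $g=\nabla F(v)$. The Jacobians of $g$ and $v$ with respect to $Z$ are, respectively,

$$B=G^{-1/2}(G:A^\circ)G^{-1/2},\qquad I-B=G^{1/2}(G+A^\circ)^{-1}G^{1/2}.$$

Both are positive definite. In these coordinates, (20) reads $\mathbb EF(RZ/M)\le3D$ and $\mathbb EF^*(R^{-1}Z/M)\le3D$. Gaussian integration by parts and the Fenchel–Young inequality give

$$\mathbb E\operatorname{tr}(RB)=\mathbb E\,g\cdot RZ\le M\{\mathbb EF^*(g)+3D\},$$

$$\mathbb E\operatorname{tr}\{R^{-1}(I-B)\}=\mathbb E\,v\cdot R^{-1}Z\le M\{\mathbb EF(v)+3D\}.$$

Since $F(v)+F^*(g)=v\cdot g\le\|Z\|^2/4$, adding these bounds yields

$$\mathbb E\big[\operatorname{tr}(RB)+\operatorname{tr}\{R^{-1}(I-B)\}\big]\le7MD. \tag{21}$$

Let $r$ be the total number of eigenvalues above $\lambda$ of $R^{1/2}BR^{1/2}$ and $R^{-1/2}(I-B)R^{-1/2}$. By (21), $\mathbb Er\le7MD/\lambda$. The inequality between arithmetic and geometric means gives, for every $u>0$,

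$$2B\preceq_r2\lambda R^{-1}\preceq u^{-1}I+u\lambda^2R^{-2},\qquad 2(I-B)\preceq_r2\lambda R\preceq u^{-1}I+u\lambda^2R^2. \tag{22}$$

If $\rho\|\hat x-x\|\le\frac12$, then (1) and (3) give $\frac12A^\circ\preceq A\preceq2A^\circ$. Hence $G:A\preceq2(G:A^\circ)$ and $(G+A)^{-1}\preceq2(G+A^\circ)^{-1}$. Returning to the original coordinates in (22) proves (13).

On the remaining event, set $r=D$. By (8), this adds at most $D/\lambda$ to its expectation. ∎

### A.4 Proof of Proposition 1

The bounds $I\preceq H_m\preceq(m+1)\kappa I$ follow from $0\prec A_j\preceq\kappa I$. Write $P_j=P:c_jI$. Then

$$\tfrac12I\preceq P_0\preceq I,\qquad P_j\preceq P_{j+1}\preceq aP_j,\qquad \tfrac12P\preceq P_m\preceq P. \tag{23}$$

We construct ranks $r_j$, starting from $r_0=0$, such that

$$H_j\preceq_{r_j}(2+ja\Gamma)P_j,\qquad P_j\preceq_{r_j}\Gamma^jH_j. \tag{24}$$

The case $j=0$ follows from (23). Assume (24) for some $j<m$, and write $P'=P_{j+1}$. By (23) and the choice of $Q$,

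$$H_j\preceq_{r_j}QP',\qquad H_j^{-1}\preceq_{r_j}QP'^{-1}. \tag{25}$$

**Refinement.** Let $A$ be the probe in step $t$ of (9), and let $e_t$ be its rank from Lemma 2. The first inequality in (13), with $u=16$, gives

$$G_{t+1}\preceq_{e_t}\tfrac12G_t+64\lambda^2P'.$$

For $b\in[0,1]$, convexity gives $(\frac14+4b)^{-1}\le\frac14+4(1-b)$. Apply this to the matrix $G_t^{-1/2}(G_t:A)G_t^{-1/2}$. The second inequality in (13) then yields

$$G_{t+1}^{-1}\preceq\tfrac14G_t^{-1}+4(G_t+A)^{-1}\preceq_{e_t}\tfrac12G_t^{-1}+64\lambda^2P'^{-1}.$$

Iterate both recursions and use (25) with $2^T\ge Q$. With $\tilde r=r_j+\sum_{t<T}e_t$, we obtain

$$G_T\preceq_{\tilde r}\Lambda P',\qquad G_T^{-1}\preceq_{\tilde r}\Lambda P'^{-1}. \tag{26}$$

**Compression.** Let $\bar G=L(G_T:c_jI)+L^{-1}G_T$, and let $e_T$ be the rank of the probe $A_j$. We have $\Lambda L=64\Lambda^5$ and $\Lambda/L=1/(64\Lambda^3)$. From (26) and $P':c_jI\preceq P_j$,

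$$\bar G\preceq_{2\tilde r}64\Lambda^5P_j+\frac{P'}{64\Lambda^3}\preceq128\Lambda^5P'. \tag{27}$$

Keeping one summand of $\bar G$ at a time gives

$$\bar G^{-1}\preceq_{\tilde r}64\Lambda^5P'^{-1},\qquad \bar G^{-1}\preceq_{\tilde r}\frac{P'^{-1}}{64\Lambda^3}+\frac{I}{c_j}. \tag{28}$$

Apply (13) with $u=8\Lambda^2$, so that $u\lambda^2\le8\Lambda^3$. By (27) and the first bound in (28),

$$\bar G:A_j\preceq_{2\tilde r+e_T}24\Lambda^3P',\qquad (\bar G+A_j)^{-1}\preceq_{\tilde r+e_T}16\Lambda^3P'^{-1}. \tag{29}$$

Set $r'=3\tilde r+e_T$. Invert the second inequality in (29) and use (27):

$$\frac{P'}{16\Lambda^3}\preceq_{r'}A_j+64\Lambda^5P_j+\frac{P'}{64\Lambda^3}.$$

Next invert the first inequality in (29) and use the second bound in (28). Since $A_j\preceq ac_jI$, we have $I/c_j\preceq aA_j^{-1}$. Therefore

$$\frac{P'^{-1}}{24\Lambda^3}\preceq_{r'}(1+a)A_j^{-1}+\frac{P'^{-1}}{64\Lambda^3}.$$

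In each display, move the last term to the left. This gives

$$P'\preceq_{r'}\Gamma(A_j+P_j),\qquad A_j\preceq_{r'}a\Gamma P'. \tag{30}$$

Thus (24) holds for $j+1$ with

$$r_{j+1}=r_j+r'\le4\Big(r_j+\sum_{t\le T}e_t\Big).$$

The large factor $a$ appears only in the second inequality of (30), whose contributions add across stages. Only $\Gamma$ is multiplied from stage to stage.

Lemma 2, applied conditionally on the past, gives $\mathbb Ee_t\le8MD/\lambda$ for every probe. Hence

$$\mathbb Er_m\le\tfrac43\,4^m(T+1)\cdot8MD/\lambda.$$

Equations (23) and (24) at $j=m$ now give (14). ∎

## B Proof of the sampling bound

Condition on $G$. Then $G\succeq I$ and $\lambda^2P\preceq_rG$. In Sections B.1 and B.2, use coordinates in which $G$ is the identity, keeping the names $Y_k$, $W_k$, and $\tilde\pi$. Let $F=U\circ G^{-1/2}$ and $R=(G^{1/2}P^{-1}G^{1/2})^{1/2}$. The recursion becomes

$$W_k=Y_{k-1}+\sqrt2\,\xi_k=Y_k+g_k,\qquad g_k=\nabla F(Y_k).$$

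Write $h$ for differential entropy and $\mathcal W$ for the quadratic Wasserstein distance.

### B.1 Energy and entropy

Let $\nu$ have finite second moment and finite entropy. Convolution with $\mathcal N(0,2I)$ satisfies the heat flow inequality (Durmus et al., 2019)

$$2\{h(\nu)-h(W_k)\}\le\mathcal W^2(Y_{k-1},\nu)-\mathcal W^2(W_k,\nu).$$

Convexity gives $\|Y_k-x\|^2\le\|W_k-x\|^2-2\{F(Y_k)-F(x)\}$ for every $x$. Coupling $W_k$ optimally with $\nu$ therefore yields

$$2\{\mathbb EF(Y_k)-\nu(F)\}\le\mathcal W^2(W_k,\nu)-\mathcal W^2(Y_k,\nu).$$

Add the two inequalities, sum over $k$, and use $Y_0=0$:

$$\frac1N\sum_kD_{\mathrm{KL}}(Y_k\|\tilde\pi)\le D_{\mathrm{KL}}(\nu\|\tilde\pi)+\frac{\nu(\|x\|^2)}{2N}+\frac1N\sum_k\{h(W_k)-h(Y_k)\}. \tag{31}$$

### B.2 Entropy lost in the implicit step

Let $B_k=I:\nabla^2F(Y_k)$. The map $W_k\mapsto Y_k$ is a diffeomorphism with Jacobian $I-B_k$. The eigenvalues of $B_k$ lie in $[0,\kappa/(1+\kappa)]$. On this interval, convexity and $\kappa\ge3$ give $-\log(1-b)\le2b\log\kappa$. Thus

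$$h(W_k)-h(Y_k)=-\mathbb E\log\det(I-B_k)\le2\log\kappa\;\mathbb E\operatorname{tr}B_k.$$

We have $\|W_k\|^2\ge\|Y_k\|^2+2g_k\cdot Y_k$ and $\mathbb E\|W_k\|^2=\mathbb E\|Y_{k-1}\|^2+2D$. Summing over $k$ gives

$$\frac1N\sum_k\mathbb E\,g_k\cdot Y_k\le D.$$

Since $F\ge0$, we also have $F^*(g_k)\le g_k\cdot Y_k$. Integration by parts in $\xi_k$, the Fenchel–Young inequality, and (12) give

$$\sqrt2\,\mathbb E\operatorname{tr}(RB_k)=\mathbb E\,g_k\cdot R\xi_k\le M\{\mathbb E\,g_k\cdot Y_k+2D\}.$$

At most $r$ eigenvalues of $R$ are below $\lambda$. Computing the trace in an eigenbasis of $R$ shows that $\operatorname{tr}B_k\le r+\operatorname{tr}(RB_k)/\lambda$. Consequently,

$$\frac1N\sum_k\{h(W_k)-h(Y_k)\}\le2\Big(r+\frac{3MD}\lambda\Big)\log\kappa. \tag{32}$$

### B.3 Choice of the comparison law

Return to the original coordinates and let $X\sim\tilde\pi$. The Gibbs variational formula gives

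$$\psi(y):=-\log\mathbb E\,e^{-\|X-y\|_G^2/(2N)}=\min_\nu\Big\{D_{\mathrm{KL}}(\nu\|\tilde\pi)+\frac{\nu(\|x-y\|_G^2)}{2N}\Big\}.$$

With the minimizing $\nu$ at $y=0$, the first two terms on the right of (31) equal $\psi(0)$. By Prékopa's theorem, $\psi$ is convex.

Let $O=X+(\lambda G/N)^{-1/2}Z$, with $Z$ independent of $X$. By (4), $\mathbb EO=0$. Apply Jensen's inequality, and use the conditional law of $X$ given $O$ as a competitor in $\psi(O)$. This gives

$$\psi(0)\le\mathbb E\psi(O)\le\mathcal I(\lambda G/N)+\frac{D}{2\lambda}, \tag{33}$$

where $\mathcal I(\Omega)$ is the mutual information between $X$ and $\Omega^{1/2}X+Z$.

Two observations with independent Gaussian noises and precisions $\Omega,\Omega'$ are equivalent to one with precision $\Omega+\Omega'$. Hence $\mathcal I$ is monotone and subadditive.

We have $\lambda G/N\preceq\Omega_0:=H_m/(\lambda^2Q)$. Proposition 1 gives $\Omega_0\preceq_r\lambda^{-2}P$ and $\Omega_0\preceq\kappa I$. Define

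$$\Omega_1=P^{1/2}\big(P^{-1/2}\Omega_0P^{-1/2}-\lambda^{-2}I\big)_+P^{1/2}.$$

This matrix has rank at most $r$ and satisfies $0\preceq\Omega_1\preceq\Omega_0\preceq\lambda^{-2}P+\Omega_1$. Strong convexity gives $\mathrm{Cov}(X)\preceq I$. Since Gaussians maximize entropy at fixed covariance,

$$\mathcal I(\Omega_1)\le\tfrac r2\log(1+\kappa)\le r\log\kappa. \tag{34}$$

It remains to bound $\mathcal I(\lambda^{-2}P)$. We use an information form of Sudakov's minoration argument. Let $\hat X_t$ be the conditional mean of $X$ given $\sqrt t\,P^{1/2}X+Z$, and set $e(t)=\mathbb E\|X-\hat X_t\|_P^2$.

The Jacobian of $P^{1/2}\hat X_t$ with respect to the observation is $\sqrt t$ times the conditional covariance of $P^{1/2}X$. Integration by parts and the Fenchel–Young inequality give

$$\sqrt t\,e(t)=\mathbb E\,\hat X_t\cdot P^{1/2}Z\le M\{\mathbb EU(\hat X_t)+2D\}\le3MD.$$

The last step uses $\mathbb EU(\hat X_t)\le\mathbb EU(X)\le\mathbb E\,X\cdot\nabla U(X)=D$. The identity $\frac{\mathrm d}{\mathrm dt}\mathcal I(tP)=\frac12e(t)$ of Guo et al. (2005) now gives

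$$\mathcal I(\lambda^{-2}P)\le3MD/\lambda. \tag{35}$$

Combining (31) through (35), with $M\ge1$ and $\log\kappa\ge1$, proves Proposition 2. ∎

## C Proof of Theorem 1

### C.1 Return to the original target

We have $M\le C\varepsilon^{-1}(\log\kappa)^{5/2}$ and $T\le C(\log\kappa+m\log\lambda)$. For a sufficiently large universal $C_0$, Propositions 1 and 2 and convexity of the KL divergence therefore give

$$D_{\mathrm{KL}}(Y\|\tilde\pi)\le\varepsilon D/4.$$

Here $Y$ uses the computed metric and exact steps in (11).

Let $\mathbf X=Y+w(Y)+\kappa^{-1/2}\zeta$. The chain rule for entropy and smoothness give

$$h(\mathbf X)=h(Y)+h(\zeta)-\tfrac d2\log\kappa,\qquad \mathbb E\mathbf V(\mathbf X)\le\mathbb EU(Y)+KV(x_\star)+\tfrac d2.$$

Strong convexity along $E^\perp$ gives

$$\log\int e^{-\mathbf V}\le\log\int_Ee^{-U}-KV(x_\star)+h(\zeta)-\tfrac d2.$$

Hence $D_{\mathrm{KL}}(\mathbf X\|\pi^{\otimes K})\le\varepsilon D/4+\frac d2\log\kappa$. The sum of the marginal divergences is at most this joint divergence. A uniformly selected block $X$ thus satisfies

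$$D_{\mathrm{KL}}(X\|\pi)\le\tfrac34\varepsilon d. \tag{36}$$

### C.2 Representation of the metrics

A Hessian vector product can be replaced by two gradients, because

$$\big\|t^{-1}\{\nabla V(x+tv)-\nabla V(x)\}-\nabla^2V(x)v\big\|\le\tfrac12\rho t\|v\|^2.$$

Each routine in Section C.3 is a finite sequence of Lipschitz operations with known constants. Taking $t$ small makes the effect of these errors as small as desired, with no extra gradients. We absorb it into the tolerance $\delta$ below.

Say that a metric $H$ has size at most $\sigma$ if

$$\|v\|_H^2=\min_y\|(v,y)\|_{\mathsf H}^2$$

for a matrix $\mathsf H$ with three properties. Its dimension is at most $\sigma D$. Its spectrum lies in $[1/\sigma,\sigma\kappa]$. Applying it takes at most $\sigma$ Hessian vector products of $V$.

For $c\in[1,\kappa]$, the metric $cI$ has size 1. By (3), $J(\hat x)$ has size at most $K$. Multiplication by $t>0$ multiplies the size by at most $\max\{t,1/t\}$. A sum has size at most $\sigma_1+\sigma_2$. A parallel sum has size at most $3(\sigma_1+\sigma_2)$. The last claim follows from (5), since the map $(v,y)\mapsto(y,v-y)$ has squared singular values in $[\frac13,3]$.

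Every probe thus returns a metric of size at most $6K$, whatever its input. Hence each $H_j$ has size at most $7Km$. One step of (9) turns a size $\sigma\ge6K$ into at most

$$4\sigma+12(\sigma+6K)\le28\sigma.$$

We have $28^T\le(2Q)^5$ and $K,m,\lambda,L\le Q$. Every metric used by the algorithm therefore has size at most $Q^C$.

### C.3 Gradient count

Let $H$ have size at most $\sigma\le Q^C$. The algorithm needs two routines.

**Gaussian draws.** The first component of $\mathsf H^{-1/2}Z$ has law $\mathcal N(0,H^{-1})$, since $H$ is the corresponding Schur complement. On $[1/\sigma,\sigma\kappa]$, Chebyshev approximation of $t^{-1/2}$ attains uniform error $\delta$ with degree $O(\sigma\sqrt\kappa\log(\sigma\kappa/\delta))$ (Trefethen, 2013, Chapter 8). Applying this polynomial in $\mathsf H$ gives error at most $\delta\|Z\|$.

**Minimizations.** Let $\Pi_E$ be the orthogonal projection onto $E$. Problems (6) and (11) both take the form

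$$\min_{x,y}\Big\{\mathbf V(x)+\tfrac12\|(\Pi_Ex-z,\,y)\|_{\mathsf H}^2\Big\}. \tag{37}$$

All auxiliary variables are optimized together, so there are no nested solves. The objective is $\sigma^{-1}$-strongly convex and $2\sigma\kappa$-smooth. Its gradient costs at most $K+2\sigma$ evaluations of $\nabla V$.

The minimizer of (37) is $\sigma^2\kappa$-Lipschitz in $z$ and has norm at most $(Q\kappa)^C(\sqrt d+\|z\|)$. Started at zero, accelerated gradient descent reduces the distance to the minimizer by a factor $\delta$ in $O(\sigma\sqrt\kappa\log(\sigma\kappa/\delta))$ iterations (Nesterov, 2004). The final computation of $w(Y)$ has condition number at most $\kappa$, and $w$ is $\kappa$-Lipschitz.

The algorithm calls these routines at most $2m(T+1)+2N+1\le Q^C$ times. Its gradient count is therefore at most

$$Q^C\sqrt\kappa\,\log(Q\kappa/\delta). \tag{38}$$

### C.4 Numerical error

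In each probe, Section C.3 bounds the conditional root mean square of $\|\hat x-x\|$ by $\delta(Q\kappa)^C\sqrt d$. Errors do not accumulate across probes. Each computed state defines its metric exactly, and Lemma 2 applies to that metric.

For the sampler, couple the computed and exact chains through the same Gaussian vectors. The exact implicit step is nonexpansive in $\|\cdot\|_G$, and $\mathbb E\|Y_k\|_G^2\le2kD$. The root mean square error $b_k$ in this norm therefore satisfies

$$b_k\le b_{k-1}+\delta(Q\kappa)^C(\sqrt d+b_{k-1}),\qquad b_0=0.$$

Choose

$$\delta=\{Q\kappa(2+\rho\sqrt d)\}^{-C_1}$$

with a large universal $C_1$. Markov's inequality then gives (8). Since $N\le Q^C$ and $1/\varepsilon\le Q$, the computed block $\hat X$ also satisfies $\|\hat X-X\|_{L^2}\le\eta^2\sqrt d$.

It remains to treat $X_{\mathrm{out}}=\hat X+\eta Z$. We use two inequalities of Otto & Villani (2000). For a 1-strongly log concave $\pi$, Talagrand's inequality states $\mathcal W^2(\nu,\pi)\le2D_{\mathrm{KL}}(\nu\|\pi)$. Displacement convexity of negative entropy gives $h(\nu')-h(\nu)\le\mathcal W(\nu,\nu')\,\|\nabla\log\nu\|_{L^2(\nu)}$.

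The Fisher information of $\hat X+\eta Z$ is at most $d/\eta^2$. Hence

$$h(X_{\mathrm{out}})\ge h(X+\eta Z)-\eta d\ge h(X)-\eta d.$$

By (36), Talagrand's inequality, and $\mathbb E_\pi\|x-x_\star\|^2\le d$, we have $\mathbb E\|X-x_\star\|^2\le4d$. Smoothness then gives

$$\mathbb EV(X_{\mathrm{out}})\le\mathbb EV(X)+3\kappa\eta^2d.$$

Since $\eta+3\kappa\eta^2\le\varepsilon/4$, these bounds and (36) prove (17).

Finally, $\log\kappa\le Q$, so (38) is at most $Q^C\sqrt\kappa\log(2+\rho\sqrt d)$. Substituting (7) proves (16). ∎

## D Observable error and sharpness

### D.1 Proof of Corollary 1

By (17) and Talagrand's inequality, each output can be coupled with an exact draw from $\pi$ at mean squared distance at most $2\varepsilon d$. Take these couplings independently, and let $\bar f^\circ$ be the average of $f$ over the exact draws. Then $\mathbb E\|\bar f-\bar f^\circ\|^2\le2\varepsilon d$.

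Since $f$ is 1-Lipschitz, $\operatorname{tr}\mathrm{Cov}_\pi(f)\le\operatorname{tr}\mathrm{Cov}_\pi(x)\le d$. Thus $\mathbb E\|\bar f^\circ-\pi(f)\|^2\le\varepsilon d$. The inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ gives (19). ∎

### D.2 Proof of Proposition 3

We use the following consequence of Simchowitz (2018). There is a universal $\varepsilon_0>0$ such that, for large $\kappa$ and sufficiently large dimension, any randomized algorithm needs $\Omega(\sqrt\kappa)$ gradients to achieve $\|\hat x-x_\star\|\le\varepsilon_0\|x_\star\|$ with probability $0.99$ on all quadratics with Hessian between $I$ and $\kappa I$.

Suppose an estimator with $n$ gradients has coordinate mean MSE at most $1/200$. A Gaussian has mean $x_\star$. By Markov's inequality, the error is at most $\sqrt d/6$ with probability at least $0.82$.

Run the estimator $C\log\kappa$ times, and select an estimate within $\sqrt d/3$ of more than half of the estimates. With probability at least $1-\kappa^{-2}$, such an estimate exists and every such estimate has error at most $\sqrt d/2$.

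Translating and rescaling a quadratic, together with its values, preserves its Hessian. The procedure therefore halves the radius of any known ball containing $x_\star$. Start from the ball about zero with radius $\|\nabla V(0)\|$, which lies between $\|x_\star\|$ and $\kappa\|x_\star\|$. After $C\log\kappa$ rounds, the relative error is at most $\varepsilon_0$ with probability at least $0.99$. Hence $Cn\log^2\kappa\ge\sqrt\kappa$.

The statement for samplers follows by averaging 1200 independent outputs, as in Section D.1. ∎
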